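\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^\top}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\FC}{\mathcal F_C}
\newcommand{\DC}{\mathcal D_C}
\newcommand{\SC}{\mathcal S_C}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Resistive-capacitive DC power grids with time-varying power demands:\\
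Feasibility, long-term voltage stability and their correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeeninga, De Persis and van der Schaft proved that every feasible vector of constant power demands in a DC grid has exactly one long-term voltage semi-stable operating point. We extend this theorem to all bounded measurable demand profiles, of arbitrary sign and speed, in grids with resistive lines and a capacitor at every load. Source voltages and conductances may vary as well, as long as a fixed connected set of lines stays in service.

The static definition of semi-stability does not survive this extension. We replace it by the divergence of an integral of the linearized dynamics, and prove a one-to-one correspondence between feasible profiles and semi-stable voltage trajectories. The feasible profiles form a convex set whose interior corresponds to the exponentially stable trajectories. Its interior and its closure are characterized exactly by a differential LMI.

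Finally, for time-invariant grids with $n$ loads and nonnegative demands, we ask by which factor the static feasible set must be shrunk so that every profile which stays inside it is feasible. We show that the worst-case factor is $(2+o(1))/n$, and at most $16/25$ for two loads.
\end{abstract}

\section{Introduction}

A load that regulates its power draws more current when its voltage drops. If a grid cannot supply this current, its voltages collapse. The usual way to exclude collapse is to freeze the power demands and to ask whether the power flow equations have a solution, and which solution is stable.

Actual demands are not frozen. Pulsed loads, renewable generation and line switching can act on the time scale of the bus capacitors. The object that is feasible or infeasible is then a whole demand profile, and the role of the operating point is taken by a voltage trajectory. Solving the static problem at each instant does not settle the matter. Capacitors can carry a grid through a short overload. They also remember earlier voltage drops, and we will see that this can cause collapse while the demands remain far inside the static feasible set.

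The following publications are closest to our subject.\\
The paper \cite{barabanov} gives a necessary LMI condition for the feasibility of constant demands, and \cite{dymarsky} shows that the set $\cF$ of feasible constant demands of a DC grid is convex.\\
The paper \cite{matveev} obtains the high-voltage operating point as the limit of a monotone differential equation.\\
The paper \cite{partI} by Jeeninga, De Persis and van der Schaft proves that $\cF$ is in one-to-one correspondence with the long-term voltage semi-stable operating points (Theorem~3.17), describes $\cF$ by half-spaces (Theorem~3.18), and shows that the LMI condition is exact (Theorem~3.22). Its sequel \cite{partII} identifies the semi-stable operating point as a strict high-voltage solution. Recent work such as \cite{sun} applies these results to each constant demand in a range.\\
The paper \cite{desai} passes from static to periodic loadability limits for differential-algebraic grid models, starting from the first-order conditions of the static problem.\\
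The papers \cite{longo1,longo2} describe the bounded solutions and the saddle-node bifurcation of scalar nonautonomous concave equations. The paper \cite{nunez} studies monotone concave systems with recurrent time dependence.

We are not aware of an earlier full characterization of feasibility and stability for a grid with several loads and general time dependence. This paper gives one for grids with resistive lines and a positive capacitance at each load. Line inductances and operational limits are not modeled.

\subsection*{Contribution}
Let $C$ be the diagonal matrix of load capacitances. We write $\FC$ for the set of bounded measurable demand profiles on $\RR$ that can be served by voltages which are bounded and bounded away from zero. Under the connectivity condition of Assumption~\ref{ass}, we prove the following.
\begin{enumerate}[\bf M1.]
\item Each profile in $\FC$ has exactly one long-term voltage semi-stable trajectory, in the sense of Definition~\ref{def:semi}. This trajectory is a strict high-voltage solution. It is the limit of solutions of initial value problems, and we determine the speed of convergence up to a constant factor (Theorem~\ref{thm:main}).
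\item The set $\FC$ is convex. Its interior is in one-to-one correspondence with the long-term voltage stable trajectories, which are those with an exponentially stable linearization (Theorem~\ref{thm:convex}).
\item The loadability margin of any profile is the optimal value of a linear functional subject to a differential LMI. This gives necessary and sufficient conditions for membership of $\inter(\FC)$ and of $\cl(\FC)$ (Theorem~\ref{thm:lmi}).
\item Let $\kappa_n$ be the supremum of the factors $\kappa$ such that, in all time-invariant grids with $n$ loads, all nonnegative profiles with values in $\kappa\cF$ are feasible. Then $1/n\le\kappa_n\le 2/(n+1)$ and $n\kappa_n\to2$ (Theorem~\ref{thm:kappa}).
\end{enumerate}

These results compare with earlier work as follows. For constant data, \textbf{M1}--\textbf{M3} give back the correspondence, the convexity and the LMI test for feasibility of \cite{partI} (Corollary~\ref{cor:static}). Those three theorems are not used in our proofs.

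Regarding \textbf{M1}, the construction of a highest solution by comparison is standard; see \cite{matveev} for DC grids and \cite{longo1,longo2} for scalar nonautonomous equations. What is new is that this solution can be recognized from its own linearization, for any number of loads, without recurrence, and also on the boundary of $\FC$. Our criterion is modeled on the classical integral test for principal solutions of scalar second-order equations \cite[Ch.~XI]{hartman}.\\
Regarding \textbf{M2}, we use that power is concave in the squared voltages. This fact underlies convex relaxations of static DC power flow \cite{gan}. That strict subsolutions of monotone concave systems lead to exponential stability is a known mechanism; see \cite{nunez}.\\
Regarding \textbf{M3}, our LMI is that of \cite{barabanov,partI} with one additional derivative term. The existence of a critical shift of the demand is familiar from the scalar theory \cite{longo1,longo2}. Our contribution is its exact dual formula.\\
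Regarding \textbf{M4}, collapse along a path of statically feasible parameters is an instance of rate-induced tipping \cite{ashwin}. We know of no earlier result on its extent as a function of the size of the grid.

\subsection*{Organization of the paper}
Section~\ref{sec:problem} introduces the model and the notions of stability, and shows by examples what changes with respect to the static case. Section~\ref{sec:framework} establishes \textbf{M1}--\textbf{M4}, in this order. Section~\ref{sec:conclusion} concludes. A lemma on linear systems and two longer proofs are placed in the appendices.

\subsection*{Notation and matrix definitions}
As in \cite{partI}, $[x]$ is the diagonal matrix with diagonal $x$. We write $\one$ for the all-ones vector and $e_j$ for the unit vectors. Inequalities are element-wise, and so are products, quotients, powers and maxima of vectors. The symbol $\|\cdot\|$ denotes the $1$-norm and its induced matrix norm, which for a nonnegative matrix is the largest column sum.

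Function spaces are taken over $\RR$. The space $W^{1,\infty}$ consists of the bounded Lipschitz functions, and $W^{1,1}$ of the integrable, absolutely continuous functions with integrable derivative. We put $\|P\|_\infty:=\max_i\operatorname{ess\,sup}|P_i|$. Interior and closure of sets of profiles refer to this norm. Relations between measurable functions hold almost everywhere, and integrals without limits are over $\RR$.

A \emph{Z-matrix} has nonpositive off-diagonal elements. An \emph{M-matrix} is a Z-matrix with spectrum in the closed right half-plane. A nonsingular M-matrix has a nonnegative inverse.

\section{The time-varying DC power flow problem}\label{sec:problem}

The grid has loads $1,\dots,n$ and sources $n+1,\dots,n+m$. Nodes $i$ and $j$ are joined by a conductance $w_{ij}=w_{ji}\in L^\infty$ with $w_{ij}\ge0$ and $w_{ii}=0$. Source $j$ has a prescribed voltage $E_j\in L^\infty$, and $E_j\ge E_{\min}$ for a constant $E_{\min}>0$. Load $i$ has a constant capacitance $C_i>0$ to ground, and $C:=\operatorname{diag}(C_1,\dots,C_n)$. We call a line \emph{permanent} if $\essinf w_{ij}>0$. The following assumption is in force throughout.

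\begin{assumption}\label{ass}
The permanent lines between loads connect all loads, and at least one permanent line joins a load to a source.
\end{assumption}

All other lines may be switched on and off arbitrarily. The grid is \emph{time-invariant} if all $w_{ij}$ and $E_j$ are constant. The grids of \cite{partI} are time-invariant and satisfy Assumption~\ref{ass}.

Define the symmetric $n\times n$ Z-matrix $Y(t)$ and the vector $b(t)\ge0$ by
\[
Y_{ii}:=\sum_{j=1}^{n+m}w_{ij},\qquad Y_{ij}:=-w_{ij}\quad(i\ne j),\qquad b_i:=\sum_{j>n}w_{ij}E_j .
\]
These are denoted by $Y_{LL}$ and $\mathcal I_L^*$ in \cite{partI}. In sums over all nodes, a vector $x\in\RR^n$ of load voltages is extended by $x_j:=E_j$ for $j>n$. The power that the lines deliver to the loads, and its Jacobian, are
\begin{equation}\label{eq:Pc}
P_c(x):=[x](b-Yx),\qquad J(x):=[b-Yx]-[x]Y,
\end{equation}
where the argument $t$ is suppressed. Thus $P_c(x)_i=\sum_{j=1}^{n+m}w_{ij}(x_ix_j-x_i^2)$.

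\subsection{Feasible demand profiles}
Part of the delivered power charges the capacitors. Load voltages $V(t)$ therefore serve the demands $P(t)$ if and only if
\begin{equation}\label{eq:pf}
\cP(V):=P_c(V)-C[V]\dot V=P .
\end{equation}
For positive $V$ this is the differential equation
\begin{equation}\label{eq:ode}
C\dot V=b-YV-P/V .
\end{equation}
Its right-hand side is measurable in $t$, and locally Lipschitz in $V>0$ uniformly in $t$. Hence positive solutions are determined by their value at one instant, and can be continued as long as they stay in a compact subset of the positive orthant. Let
\[
\cV:=\{V\in W^{1,\infty}\mid V\ge c\one\text{ for some }c>0\}.
\]

\begin{definition}
An \emph{operating trajectory} of a profile $P\in L^\infty$ is a solution $V\in\cV$ of \eqref{eq:pf}. The profile is \emph{feasible} if it has an operating trajectory. The set of feasible profiles is $\FC:=\cP(\cV)$. For a time-invariant grid, $\cF:=\{P_c(x)\mid x\in\RR^n,\ x>0\}$ is the static feasible set of \cite{partI}.
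\end{definition}

The demands may have either sign, and may change sign.

\begin{problem}
Characterize $\FC$, and single out one operating trajectory of each feasible profile by a stability property.
\end{problem}

\subsection{Desirable operating trajectories}
The set $\cV$ is open in $W^{1,\infty}$, and $\cP:\cV\to L^\infty$ is a continuous quadratic map. For $V\in\cV$ put
\begin{equation}\label{eq:A}
A_V:=C^{-1}\big([\cP(V)/V^2]-Y\big),\qquad\text{so that}\qquad C[V]A_V=J(V)-C[\dot V].
\end{equation}
Then $\dot z=A_Vz$ is the linearization of \eqref{eq:ode} along $V$. Its transition matrix is denoted by $\Phi_V(t,s)$. The derivative of $\cP$ at $V$ is the operator
\begin{equation}\label{eq:L}
L_Vz:=J(V)z-C\tfrac{\mathrm d}{\mathrm dt}([V]z)=-C[V](\dot z-A_Vz).
\end{equation}
The static notion of stability requires that voltages fall when demands rise. It carries over directly.

\begin{definition}\label{def:stable}
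A trajectory $V\in\cV$ is \emph{long-term voltage stable} if $L_V:W^{1,\infty}\to L^\infty$ is bijective and $L_V^{-1}f\le0$ for all $f\ge0$. The set of these trajectories is $\DC$.
\end{definition}

In \cite{partI}, semi-stable operating points are defined as limits of stable ones. Example~\ref{ex:closure} shows that this definition is unsuitable for trajectories. We use the following one, which by Corollary~\ref{cor:floquet} agrees with it for constant data.

\begin{definition}\label{def:semi}
A trajectory $V\in\cV$ is \emph{long-term voltage semi-stable} if
\begin{equation}\label{eq:semi}
\int_{-\infty}^0\frac{\mathrm ds}{\|\Phi_V(0,s)\|}=\infty .
\end{equation}
The set of these trajectories is $\SC$.
\end{definition}

Condition \eqref{eq:semi} limits how strongly disturbances in the distant past are amplified. Since $\Phi_V(t,s)=\Phi_V(t,0)\Phi_V(0,s)$, the instant $0$ can be replaced by any other. From now on we omit the words ``long-term voltage''.

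\begin{definition}
An operating trajectory $V$ of $P$ is a \emph{strict high-voltage solution} if $V(t)>U(t)$ for all $t$ and all other operating trajectories $U$ of $P$.
\end{definition}

\subsection{Academic examples with a single load}
Let $n=m=1$ and $w_{12}=E_2=C_1=1$. Then $\cP(V)=V(1-V-\dot V)$, $\cF=(-\infty,\frac14]$, and
\begin{equation}\label{eq:scalar}
\Phi_V(t,s)=\frac{V(s)}{V(t)}\exp\int_s^t\Big(\frac1{V(\tau)}-2\Big)\dd\tau .
\end{equation}
If $P=0$ on a half-line $(-\infty,t_0]$, then every operating trajectory is a bounded solution of $\dot V=1-V$ there, and so equals $1$ there. The first example anticipates Proposition~\ref{prop:stable} and Theorem~\ref{thm:main}. Neither example is used in a proof.

\begin{example}[The closure of $\DC$ gives neither existence nor uniqueness]\label{ex:closure}
Let $V$ equal $1$ for $t\le0$ and $\frac13$ for $t\ge1$, and be affine in between. It is the only operating trajectory of $\cP(V)$, and it is semi-stable. By \eqref{eq:scalar}, no trajectory that is uniformly close to $V$ is stable. So the feasible profile $\cP(V)$ has no operating trajectory in $\cl(\DC)$. Note also that $\cP(V)>\frac14$ for small $t>0$. Feasible profiles may therefore leave $\cF$.

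Next let $1/V(t)=2+2/(1+|t|)$. Then $\Phi_V(0,s)$ is of order $(1+|s|)^2$, so $V$ is not semi-stable, and $\cP(V)$ has a second operating trajectory $W>V$. By \eqref{eq:scalar}, both $V+\varepsilon$ and $W+\varepsilon$ are stable for all $\varepsilon>0$. So this profile has two operating trajectories in $\cl(\DC)$.
\end{example}

\begin{example}[The set $\FC$ need not be closed]\label{ex:notclosed}
Let $u(t):=\min\{1,|t|\}$ and $P:=\sqrt u-u-\frac12\dot u$. The feasible profiles $\cP(\sqrt{u+\varepsilon})$ converge uniformly to $P$ as $\varepsilon\downarrow0$. An operating trajectory of $P$ would equal $\sqrt u$ for $t\le-1$, hence for all $t<0$, and would vanish at $t=0$. So $P$ is infeasible. It empties the capacitor at a single instant.
\end{example}

\section{A geometric framework for time-varying power flow feasibility}\label{sec:framework}

Section~\ref{sub:lin} collects properties of the linearization, and Section~\ref{sub:high} constructs the high-voltage solution. Section~\ref{sub:main} shows that it is the only semi-stable operating trajectory. Sections~\ref{sub:convex} and~\ref{sub:lmi} describe $\FC$, and Section~\ref{sub:kappa} compares it with $\cF$.

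\subsection{Relating operating trajectories to the linearization of $\cP$}\label{sub:lin}
By Lemma~\ref{lem:linear}, for each $V\in\cV$ there are $a,c_0>0$ such that
\begin{equation}\label{eq:harnack}
\Phi_V(t,s)\ge e^{-a(t-s)}I,\qquad
c_0\|\Phi_V(t,s)\|\one\le\Phi_V(t,s)\T\one\le\|\Phi_V(t,s)\|\one\qquad(t\ge s).
\end{equation}
The next identity expresses concavity in the squared voltages, with an exact remainder.

\begin{lemma}\label{lem:identity}
Let $v,x\in\RR^n$ with $v>0$. Put $z:=(x^2-v^2)/(2v)$ and $r_j:=x_j/v_j$, so that $r_j=1$ for $j>n$. Then
\begin{equation}\label{eq:static}
P_c(x)=P_c(v)+J(v)z-Q(v,x),\qquad Q(v,x)_i:=\tfrac12\sum_{j=1}^{n+m}w_{ij}v_iv_j(r_i-r_j)^2\ge0 .
\end{equation}
Consequently, for $V\in\cV$ and a locally Lipschitz function $W$ on an interval,
\begin{equation}\label{eq:identity}
\cP(W)=\cP(V)+L_Vz-Q(V,W),\qquad z:=\frac{W^2-V^2}{2V}.
\end{equation}
\end{lemma}
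\begin{proof}
With $z_j:=0$ for $j>n$ we have $(J(v)z)_i=\sum_jw_{ij}(z_iv_j+v_iz_j-2v_iz_i)$. Now \eqref{eq:static} follows from
\[
x_i^2=v_i^2+2v_iz_i,\qquad x_ix_j=v_iv_j+z_iv_j+v_iz_j-\tfrac12v_iv_j(r_i-r_j)^2 .
\]
For \eqref{eq:identity}, use in addition that $[W]\dot W-[V]\dot V$ is the derivative of $[V]z$.
\end{proof}

\begin{proposition}\label{prop:stable}
For $V\in\cV$ the following are equivalent.
\begin{enumerate}[(a)]
\item $V$ is stable.
\item There is $y\in W^{1,\infty}$ with $y\ge0$ and $L_Vy\le-\one$.
\item There are $K,\gamma>0$ with $\|\Phi_V(t,s)\|\le Ke^{-\gamma(t-s)}$ for all $t\ge s$.
\end{enumerate}
In particular, $\DC$ is open in $W^{1,\infty}$ and $\DC\subseteq\SC$.
\end{proposition}
\begin{proof}
(a)$\Rightarrow$(b): Take $y=-L_V^{-1}\one$.

(b)$\Rightarrow$(c): By \eqref{eq:L} we have $\dot y\ge A_Vy+c\one$ for some $c>0$. Variation of constants on $[t-1,t]$ and \eqref{eq:harnack} give $y(t)\ge ce^{-a}\one$. With $\gamma:=c/\|y\|_\infty$ we also have $\dot y\ge(A_V+\gamma I)y$, and hence $\Phi_V(t,s)y(s)\le e^{-\gamma(t-s)}y(t)$. Since $\Phi_V(t,s)\ge0$, this yields (c).

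(c)$\Rightarrow$(a): For $f\in L^\infty$, the only bounded solution of $L_Vz=f$ is
\begin{equation}\label{eq:inverse}
z(t)=-\int_{-\infty}^t\Phi_V(t,s)\,(C[V(s)])^{-1}f(s)\dd s .
\end{equation}
It is Lipschitz, and it is nonpositive if $f\ge0$.

Finally, (b) persists under small changes of $V$ if $y$ is doubled, and (c) implies \eqref{eq:semi}.
\end{proof}

\begin{corollary}\label{cor:floquet}
Let the grid and $V\in\cV$ be $T$-periodic, and let $\zeta$ be the spectral radius of $\Phi_V(T,0)$. Then $V$ is stable if and only if $\zeta<1$, and semi-stable if and only if $\zeta\le1$. If the grid is time-invariant and $V$ is constant, both notions coincide with those of \cite{partI}.
\end{corollary}
\begin{proof}
The matrix $\Phi_V(T,0)$ is positive by Lemma~\ref{lem:linear}, so it has a positive eigenvector for $\zeta$. Hence $\|\Phi_V(t,s)\|\zeta^{-(t-s)/T}$ lies between two positive constants for $t\ge s$, which gives the first claim. For constant data, $A_V=(C[V])^{-1}J(V)$. So $\zeta\le1$ if and only if $-A_V$, or equivalently $-J(V)$, is an M-matrix, and $\zeta<1$ if and only if this M-matrix is nonsingular. By \cite[Prop.~3.3 and Cor.~3.4]{partI}, these two conditions describe the semi-stable and the stable operating points.
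\end{proof}

\subsection{The high-voltage solution}\label{sub:high}

\begin{lemma}\label{lem:comparison}
Let $U,W$ be positive Lipschitz functions on $[s,t]$, where $s<t$, with $\cP(U)\ge\cP(W)$ and $U(s)\le W(s)$. Then $U(t)\le W(t)$. If $U(s)\ne W(s)$, then $U(t)<W(t)$.
\end{lemma}
\begin{proof}
The difference $d:=W-U$ satisfies
\[
C\dot d=-Yd+\frac{\cP(U)}U-\frac{\cP(W)}W\ge\Big(\Big[\frac{\cP(W)}{UW}\Big]-Y\Big)d .
\]
Apply variation of constants and Lemma~\ref{lem:linear}.
\end{proof}

\begin{lemma}
There is a constant vector $\xi>0$ with $Y\xi\ge\one$.
\end{lemma}
\begin{proof}
Let $d_i$ be the distance from node $i$ to the set of sources along permanent lines. Let $\underline w>0$ bound the permanent conductances from below, and let $\overline w$ bound all conductances from above. For $0<\varepsilon<1$ and $\xi_i:=1-\varepsilon^{d_i}$, each load $i$ satisfies
\[
(Y\xi)_i=\sum_{j=1}^{n+m}w_{ij}(\varepsilon^{d_j}-\varepsilon^{d_i})\ge\varepsilon^{d_i-1}\big(\underline w-(n+m)\overline w\varepsilon\big).
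\]
Take $\varepsilon$ small and rescale $\xi$.
\end{proof}

Given $P\in L^\infty$, fix any $\rho>0$ with $\rho\xi_i(\rho-\|b\|_\infty-1)\ge\|P\|_\infty$ for all $i$. For $s\in\RR$, let $V^s$ be the positive solution, continued forward as far as possible, of the initial value problem
\begin{equation}\label{eq:ivp}
C\dot V^s=b-YV^s-P/V^s,\qquad V^s(s)=2\rho\xi .
\end{equation}

\begin{proposition}\label{prop:high}
Every $U\in\cV$ with $\cP(U)\ge P$ satisfies $U\le\rho\xi$. Moreover, the following are equivalent.
\begin{enumerate}[(a)]
\item $P$ is feasible.
\item There is $U\in\cV$ with $\cP(U)\ge P$.
\item There is $c>0$ such that every $V^s$ exists on $[s,\infty)$ and satisfies $V^s\ge c\one$.
\end{enumerate}
In that case $V^s\le2\rho\xi$, and as $s\to-\infty$ the functions $V^s$ decrease pointwise to an operating trajectory $\overline V_P$ of $P$. It is a strict high-voltage solution, and $\overline V_P\ge U$ for all $U$ as in (b).
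\end{proposition}
\begin{proof}
Fix $t$, and take $\eta>0$ with $\eta C\xi\le\one$. For $\tau\le t$ put $W(\tau):=(\rho+\eta(t-\tau))\xi$. Then
\[
\cP(W)_i=W_i\big(b_i-(YW)_i+\eta C_i\xi_i\big)\le-\rho\xi_i(\rho-\|b\|_\infty-1)\le P_i .
\]
As $U$ is bounded, $U(\tau)\le W(\tau)$ for very negative $\tau$. Lemma~\ref{lem:comparison} gives $U(t)\le W(t)=\rho\xi$. The same computation shows that $\cP(2\rho\xi)\le P$. Hence $V^s\le2\rho\xi$ as long as $V^s$ exists.

Clearly (a) implies (b). If (b) holds, then $U\le V^s\le2\rho\xi$ by Lemma~\ref{lem:comparison}, which gives (c). Suppose that (c) holds. For $s'<s$ we have $V^{s'}(s)\le V^s(s)$, and so $V^{s'}\le V^s$ on $[s,\infty)$. The limit $\overline V_P$ therefore exists and lies between $c\one$ and $2\rho\xi$. By dominated convergence in the integral form of \eqref{eq:ode}, it solves \eqref{eq:ode} on $\RR$. Its derivative is bounded, so $\overline V_P\in\cV$ and (a) holds. The inequality $U\le V^s$ passes to the limit.

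Any other operating trajectory lies below $\overline V_P$ and differs from it at every instant. By Lemma~\ref{lem:comparison} it lies strictly below $\overline V_P$.
\end{proof}

In particular,
\begin{equation}\label{eq:down}
P'\le P\in\FC\quad\Longrightarrow\quad P'\in\FC\ \text{ and }\ \overline V_{P'}\ge\overline V_P\qquad(P'\in L^\infty).
\end{equation}
If the grid and $P$ are $T$-periodic, then translation by $T$ permutes the operating trajectories and preserves their order. Hence $\overline V_P$ is $T$-periodic. For constant data it is constant.

\subsection{One-to-one correspondence between $\FC$ and $\SC$}\label{sub:main}
We now come to the main result. Its proof reduces the distance between two ordered solutions, up to constant factors, to the solution of a scalar Riccati equation.

\begin{theorem}[\textbf{M1}]\label{thm:main}
Under Assumption~\ref{ass}, the map $\cP:\SC\to\FC$ is a bijection. That is, every feasible profile $P\in L^\infty$ has exactly one semi-stable operating trajectory. This trajectory is the strict high-voltage solution $\overline V_P=\lim_{s\to-\infty}V^s$, where $V^s$ solves \eqref{eq:ivp}.

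Moreover, for every operating trajectory $V$ of $P$ there is $K\ge1$ such that
\begin{equation}\label{eq:rate}
\frac1K\le\|V^s(t)-V(t)\|\int_s^t\frac{\mathrm d\tau}{\|\Phi_V(t,\tau)\|}\le K\qquad\text{for all }s,t\text{ with }t\ge s+1 .
\end{equation}
\end{theorem}
\begin{proof}
We first prove \eqref{eq:rate}. Write $f\asymp g$ if $f/g$ lies between two positive constants that depend only on the grid, $P$, $\rho\xi$ and $V$, and not on the instants $s\le\tau\le t$.

Put $W:=V^s$, $r:=W/V$, $z:=(W^2-V^2)/(2V)$ and $Q:=Q(V,W)$. Proposition~\ref{prop:high} and Lemma~\ref{lem:comparison} give $V<W\le2\rho\xi$ on $[s,t]$, and $W(s)-V(s)\ge\rho\xi$. Since $V$ is bounded away from zero,
\begin{equation}\label{eq:z}
z>0,\qquad\|z\|\asymp\|r-\one\|\asymp\|W-V\|,\qquad\|z(s)\|\asymp1 .
\end{equation}
The sum $\one\T Q$ is a combination of the squares $(r_i-r_j)^2$ with bounded nonnegative weights. On permanent lines the weights are bounded away from zero. Each load is joined by a path of permanent lines to a source, where $r_j=1$. Therefore
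\begin{equation}\label{eq:Q}
\one\T Q\asymp\|r-\one\|^2\asymp\|z\|^2 .
\end{equation}
Since $\cP(W)=\cP(V)$, identity \eqref{eq:identity} reads $L_Vz=Q$, that is,
\[
\dot z=A_Vz-(C[V])^{-1}Q .
\]
For $\tau\in[s,t]$ define
\[
\psi(\tau):=\Phi_V(t,\tau)\T\one,\qquad\phi(\tau):=\|\Phi_V(t,\tau)\|,\qquad h(\tau):=\psi(\tau)\T z(\tau).
\]
We have $\dot\psi=-A_V\T\psi$, and $\psi_i\asymp\phi$ for each $i$ by \eqref{eq:harnack}. With \eqref{eq:z} and \eqref{eq:Q} it follows that
\[
h\asymp\phi\|z\|,\qquad-\dot h=\psi\T(C[V])^{-1}Q\asymp\phi\|z\|^2\asymp h^2/\phi .
\]
Thus $h>0$ and $\frac{\mathrm d}{\mathrm d\tau}(1/h)\asymp1/\phi$ almost everywhere. Integration gives
\begin{equation}\label{eq:riccati}
\frac1{h(t)}-\frac1{h(s)}\asymp\int_s^t\frac{\mathrm d\tau}{\phi(\tau)} .
\end{equation}
For $\tau\in[s,s+1]$ we have $\Phi_V(t,s)=\Phi_V(t,\tau)\Phi_V(\tau,s)\ge e^{-a}\Phi_V(t,\tau)$. Hence
\[
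\frac1{h(s)}\asymp\frac1{\phi(s)}\le e^a\int_s^{s+1}\frac{\mathrm d\tau}{\phi(\tau)} ,
\]
and the term $1/h(s)$ may be dropped from \eqref{eq:riccati}. As $h(t)=\|z(t)\|\asymp\|V^s(t)-V(t)\|$, this proves \eqref{eq:rate}.

Now take $t=0$ and let $s\to-\infty$. The first factor in \eqref{eq:rate} tends to $\|\overline V_P(0)-V(0)\|$. So the integral in \eqref{eq:semi} diverges if and only if $V(0)=\overline V_P(0)$, which is equivalent to $V=\overline V_P$. Hence $\overline V_P$ is semi-stable, and no other operating trajectory of $P$ is.
\end{proof}

For constant or periodic data and $V=\overline V_P$, estimate \eqref{eq:rate} gives exponential convergence if $\zeta<1$, and convergence of exact order $1/(t-s)$ if $\zeta=1$.

\subsection{Convexity, interior and closure of $\FC$}\label{sub:convex}

\begin{theorem}[\textbf{M2}]\label{thm:convex}
Under Assumption~\ref{ass}, the set $\FC$ is convex, and $P\mapsto\overline V_P^{\,2}$ is concave on it. The map $\cP$ restricts to a homeomorphism from $\DC$ onto $\inter(\FC)$.
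\end{theorem}
\begin{proof}
Let $P^1,P^2\in\FC$ have the high-voltage solutions $W^1,W^2$, and let $0\le\theta\le1$. Put
\[
V:=\big(\theta(W^1)^2+(1-\theta)(W^2)^2\big)^{1/2}\in\cV .
\]
The functions $z^1,z^2$ that \eqref{eq:identity} assigns to $W^1,W^2$ satisfy $\theta z^1+(1-\theta)z^2=0$. Since $Q\ge0$, we obtain $\theta P^1+(1-\theta)P^2\le\cP(V)$. By Proposition~\ref{prop:high} this combination is feasible, and its high-voltage solution dominates $V$. This proves the first two claims.

By the inverse function theorem, $\cP$ is a local homeomorphism on the open set $\DC$. Thus $\cP(\DC)\subseteq\inter(\FC)$. It is injective on $\DC$ by Theorem~\ref{thm:main}. To see that it is onto, let $P\in\inter(\FC)$ and choose $\varepsilon>0$ with $P+\varepsilon\one\in\FC$. Apply \eqref{eq:identity} to $V=\overline V_P$ and $W=\overline V_{P+\varepsilon\one}\le V$. Then $z\le0$ and $L_Vz=\varepsilon\one+Q\ge\varepsilon\one$. So $y=-z/\varepsilon$ satisfies Proposition~\ref{prop:stable}(b), and $V\in\DC$.
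\end{proof}

The load in Example~\ref{ex:notclosed} switches from consumption to generation. The phenomenon disappears if each load keeps its role. We say that $P$ has \emph{fixed roles} if for each $i$ either $\essinf P_i>0$ or $P_i\le0$. All constant profiles have fixed roles.

\begin{proposition}\label{prop:closed}
A profile $P\in\cl(\FC)$ with fixed roles is feasible.
\end{proposition}
\begin{proof}
Call $i$ a consumer if $\essinf P_i>0$, and take $\delta>0$ with $P_i\ge2\delta$ for all consumers. By \eqref{eq:down}, $U:=\overline V_{P-\varepsilon\one}$ exists for $0<\varepsilon\le\delta$ and is at most $\overline V_{P-\delta\one}$. So there is $K>0$, independent of $\varepsilon$, such that every consumer satisfies
\[
\tfrac12C_i\tfrac{\mathrm d}{\mathrm dt}U_i^2=P_c(U)_i-P_i+\varepsilon\le KU_i-\delta .
\]
If $U_i$ were ever below $\delta/(2K)$, it would reach zero in finite time. Hence $U_i\ge c:=\min\{E_{\min},\delta/(2K)\}$ for all consumers.

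Let $W:=\max\{U,c\one\}$. Almost everywhere on $\{U_i\ge c\}$ we have $W_i=U_i$ and $\dot W_i=\dot U_i$. As $W\ge U$, it follows that $\cP(W)_i\ge\cP(U)_i$ there. If $U_i(t)<c$, then $i$ is not a consumer, and at such instants $\cP(W)_i=c\sum_jw_{ij}(W_j-c)\ge0\ge P_i$. Thus $\cP(W)\ge P-\varepsilon\one$, and Proposition~\ref{prop:high} gives $U\ge W\ge c\one$. As $\varepsilon\downarrow0$, the trajectories $U$ decrease to a limit that is at least $c\one$. By dominated convergence it is an operating trajectory of $P$.
\end{proof}

\subsection{A necessary and sufficient differential LMI condition}\label{sub:lmi}
We define the \emph{loadability margin} of $P\in L^\infty$ by
\[
\mu(P):=\sup\{\alpha\in\RR\mid P+\alpha\one\in\FC\}.
\]
By \eqref{eq:down}, $P\in\inter(\FC)$ if and only if $\mu(P)>0$, and $P\in\cl(\FC)$ if and only if $\mu(P)\ge0$.

\begin{definition}
A \emph{certificate} consists of a positive $\RR^n$-valued function $\nu\in W^{1,1}$ and a scalar function $\sigma\in L^1$ such that
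\begin{equation}\label{eq:lmi}
H:=\begin{pmatrix}[\nu]Y+Y[\nu]-C[\dot\nu]&[\nu]b\\([\nu]b)\T&2\sigma\end{pmatrix}
\end{equation}
is positive definite almost everywhere.
\end{definition}

Certificates depend on the grid only, and not on the demands.

\begin{theorem}[\textbf{M3}]\label{thm:lmi}
Under Assumption~\ref{ass}, the margin of every $P\in L^\infty$ is finite and equals
\begin{equation}\label{eq:margin}
\mu(P)=\inf\Big\{\int(\sigma-\nu\T P)\ \Big|\ (\nu,\sigma)\text{ is a certificate},\ \int\one\T\nu=1\Big\}.
\end{equation}
Hence $P$ has a stable operating trajectory if and only if this infimum is positive, and
\[
\cl(\FC)=\bigcap_{\text{certificates}}\Big\{P\in L^\infty\ \Big|\ \int\nu\T P\le\int\sigma\Big\}.
\]
A profile with fixed roles is infeasible if and only if $\int\nu\T P>\int\sigma$ for some certificate.
\end{theorem}

The proof is given in Appendix~\ref{app:lmi}. We can now read off the static theory.

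\begin{corollary}[Constant demands, \cite{partI,partII}]\label{cor:static}
In a time-invariant grid, a constant profile $P$ lies in $\FC$ if and only if $P\in\cF$. The set $\cF$ is closed and convex. Each $P\in\cF$ has exactly one semi-stable operating point, which is a strict high-voltage solution. Finally, $P\notin\cF$ if and only if \eqref{eq:lmi} is positive definite for some constant $\nu>0$ and $\sigma=\nu\T P$.
\end{corollary}
\begin{proof}
The first claim holds because $\overline V_P$ is constant. The next two follow from Proposition~\ref{prop:closed}, Theorems~\ref{thm:main} and~\ref{thm:convex}, and Corollary~\ref{cor:floquet}. If $P\notin\cF$, take a certificate with $\int\sigma<\int\nu\T P$. The matrix $\int H$ is positive definite, and $\int\dot\nu=0$. Raising its last diagonal element to $2\int\nu\T P$ gives the required matrix for the vector $\int\nu$. Conversely, if $P=P_c(x)$, $\nu$ is constant and $\sigma=\nu\T P$, then the quadratic form of $H$ vanishes at $(x,-1)$.
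\end{proof}

\subsection{Instantaneous feasibility versus feasibility of profiles}\label{sub:kappa}
In this subsection the grid is time-invariant. Example~\ref{ex:closure} showed that $P(t)\in\cF$ for all $t$ is not necessary for feasibility. We now determine how far it is from being sufficient.

\begin{definition}
A factor $\kappa>0$ is \emph{safe for $n$ loads} if, for every time-invariant grid with $n$ loads and every $C$, all measurable profiles $P\ge0$ with values in $\kappa\cF$ are feasible. The supremum of the safe factors is $\kappa_n$.
\end{definition}

\begin{theorem}[\textbf{M4}]\label{thm:kappa}
Let $\chi_0:=1$ and $\chi_{k+1}:=\chi_k+1/\chi_k$. For all $n\ge1$,
\[
\frac{\max\{1,\ 2-10\,n^{-1/6}\}}{n}\ \le\ \kappa_n\ \le\ \frac4{\chi_n^2}\ \le\ \frac2{n+1}.
\]
In particular, $\kappa_1=1$, $\frac12\le\kappa_2\le\frac{16}{25}$, and $n\kappa_n\to2$ as $n\to\infty$.
\end{theorem}

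The proof is given in Appendix~\ref{app:kappa}. The upper bound comes from a path in which only one load is active at a time. The loads are activated in order of their distance from the source, each one before the voltage of its predecessor has recovered, so that the voltage drops accumulate. The lower bound shows that, to leading order, no meshed grid and no other nonnegative profile does worse.

\section{Conclusion}\label{sec:conclusion}
For DC grids with resistive lines, a capacitor at each load and a connected set of permanent lines, the correspondence between feasibility and long-term voltage semi-stability holds for all bounded measurable demands. Semi-stability has to be understood as the integral condition \eqref{eq:semi}. The feasible profiles form a convex set, whose interior and closure are described by a differential LMI. In a time-invariant grid with nonnegative demands, a static test applied at each instant guarantees feasibility once the static feasible set is shrunk by a factor that is asymptotic to $2/n$ in the worst case.

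We have not determined $\kappa_n$ exactly for $n\ge2$, and we do not know whether it equals $4/\chi_n^2$. Inductive lines are also left open, since Lemma~\ref{lem:comparison} does not apply to them.

\appendix

\section{Linear systems defined by Z-matrices}\label{app:linear}
The following facts are standard for positive systems.

\begin{lemma}\label{lem:linear}
Let $B$ be a bounded measurable matrix function on an interval, with the same off-diagonal elements as $-C^{-1}Y$. Let $\Psi$ be the transition matrix of $\dot z=Bz$. Then all elements of $\Psi(t,s)$ are positive for $t>s$, and there are $a,c_0>0$ such that for all $t\ge s$
\[
\Psi(t,s)\ge e^{-a(t-s)}I,\qquad c_0\|\Psi(t,s)\|\one\le\Psi(t,s)\T\one\le\|\Psi(t,s)\|\one .
\]
\end{lemma}
\begin{proof}
Let $N_{ij}:=\essinf w_{ij}/C_i$ for $i,j\le n$. By Assumption~\ref{ass} the graph of $N$ is strongly connected, so $e^{N\tau}$ is positive for $\tau>0$. Also $e^{N\tau}\ge I$. If $a$ bounds all $|B_{ij}|$, then $N\le B+aI\le2a\one\one\T$. The Peano--Baker series of $B+aI$ gives
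\[
e^{N(t-s)}\le e^{a(t-s)}\Psi(t,s)\le e^{2a\one\one\T(t-s)} .
\]
It remains to show that the column sums of $\Psi(t,s)$ have uniformly bounded ratios. For $t-s\le1$ they lie between two positive constants. For $t-s>1$, write $\Psi(t,s)\T\one=\Psi(s+1,s)\T v$ with $v:=\Psi(t,s+1)\T\one>0$. The elements of $\Psi(s+1,s)$ lie in an interval $[c_1,c_2]\subset(0,\infty)$ that does not depend on $s$. Hence all column sums lie between $c_1\|v\|$ and $c_2\|v\|$.
\end{proof}

\section{Proofs concerning Section~\ref{sub:lmi}}\label{app:lmi}

\begin{proof}[Proof of Theorem~\ref{thm:lmi}]
Write $\mu=\mu(P)$. For very negative $\alpha$ we have $P+\alpha\one\le\cP(\one)$, so $\mu>-\infty$. If $\alpha\ge0$ and $V$ is an operating trajectory of $P+\alpha\one$, then $V\le\rho\xi$ by Proposition~\ref{prop:high}. Hence $\frac12C_1\frac{\mathrm d}{\mathrm dt}V_1^2\le K_0-\alpha$ with $K_0$ independent of $\alpha$. This forces $\alpha\le K_0$, so $\mu<\infty$.

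For $\nu\in W^{1,1}$ and $x\in\RR^n$ put $q(x):=\nu\T P_c(x)+\frac12\dot\nu\T Cx^2$. Expansion of \eqref{eq:lmi} and integration by parts give
\begin{equation}\label{eq:q}
\frac12\begin{pmatrix}x\\-1\end{pmatrix}\T H\begin{pmatrix}x\\-1\end{pmatrix}=\sigma-q(x),\qquad\int q(V)=\int\nu\T\cP(V)\quad(V\in\cV).
\end{equation}
There are no boundary terms, because $\nu$ vanishes at $\pm\infty$.

($\le$): If $\cP(V)=P+\alpha\one$ and $(\nu,\sigma)$ is a certificate, then \eqref{eq:q} gives $\int(\sigma-\nu\T P)>\alpha\int\one\T\nu$. So $\mu$ is at most the infimum in \eqref{eq:margin}.

($\ge$): Fix $M>0$. Certificates may be multiplied by positive constants. It therefore suffices to construct one with
\begin{equation}\label{eq:goal}
\int(\sigma-\nu\T P)<\Big(\mu+\frac1{2M}\Big)\int\one\T\nu .
\end{equation}

\emph{Step 1: a stable trajectory with a large sensitivity.}
For $\mu-1<\alpha<\mu$, the trajectory $V:=\overline V_{P+\alpha\one}$ is stable by Theorem~\ref{thm:convex}, and it is at most $\overline V_{P+(\mu-1)\one}$. So there is $K$, independent of $\alpha$, with $\frac12\sum_jw_{ij}V_iV_j\le K$ for all $i$. Choose $\delta\in(0,1]$ with $4\delta M\le1$ and $8K\delta M^2\le1$. Then fix $\alpha\in(\mu-\delta/2,\mu)$, and put $y:=-L_V^{-1}\one\ge0$. We claim that
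\begin{equation}\label{eq:large}
y_i(t_0)>MV_i(t_0)\quad\text{for some }i\text{ and }t_0 .
\end{equation}
Suppose instead that $y\le MV$. Then $W:=(V^2-2\delta Vy)^{1/2}$ is at least $V/\sqrt2$ and lies in $\cV$. All ratios $r_j=W_j/V_j$ lie in $[1-2\delta M,1]$. Hence $Q(V,W)\le4K\delta^2M^2\one\le\frac\delta2\one$. Identity \eqref{eq:identity}, in which $z=-\delta y$, gives
\[
\cP(W)=P+(\alpha+\delta)\one-Q(V,W)\ge P+(\alpha+\tfrac\delta2)\one .
\]
By Proposition~\ref{prop:high} this implies $\alpha+\delta/2\le\mu$, a contradiction.

\emph{Step 2: the multiplier.}
By \eqref{eq:large} there is a positive, continuous, integrable $g:\RR\to\RR^n$ with
\begin{equation}\label{eq:g}
\int g\T y>M\int g\T V .
\end{equation}
Indeed, take a narrow bump at $t_0$ in coordinate $i$, and add a small multiple of $e^{-|t|}\one$. Define
\[
\psi(s):=\int_s^\infty\Phi_V(t,s)\T g(t)\dd t,\qquad\nu:=(C[V])^{-1}\psi,\qquad\sigma:=q(V)+\tfrac12g\T V .
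\]
The function $\psi$ is positive, it is integrable by Proposition~\ref{prop:stable}(c), and $\dot\psi+A_V\T\psi=-g$. Thus $\nu$ is positive, $\nu\in W^{1,1}$ and $\sigma\in L^1$. By \eqref{eq:A}, the equation for $\psi$ is equivalent to
\begin{equation}\label{eq:adjoint}
C[V]\dot\nu+J(V)\T\nu=-g .
\end{equation}
Formula \eqref{eq:inverse} and Fubini's theorem give $\int\one\T\nu=\int g\T y$.

\emph{Step 3: the LMI.}
Fix an instant outside a null set, let $x\in\RR^n$, and put $z:=(x^2-V^2)/(2V)$. By \eqref{eq:static} and \eqref{eq:adjoint},
\[
q(x)-q(V)=\nu\T J(V)z-\nu\T Q(V,x)+\dot\nu\T C[V]z=-g\T z-\nu\T Q(V,x).
\]
Therefore
\[
\sigma-q(x)=\nu\T Q(V,x)+\sum_{j=1}^n\frac{g_jx_j^2}{2V_j}.
\]
This quadratic polynomial is positive for $x\ne0$, and at $x=0$ it equals $\frac12\nu\T[V]b>0$. Its homogeneous part of degree two is positive definite. By \eqref{eq:q}, $H$ is positive definite, and so $(\nu,\sigma)$ is a certificate. Moreover, \eqref{eq:q} and \eqref{eq:g} give
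\[
\int(\sigma-\nu\T P)=\alpha\int\one\T\nu+\frac12\int g\T V<\Big(\alpha+\frac1{2M}\Big)\int\one\T\nu .
\]
This proves \eqref{eq:goal}, and hence \eqref{eq:margin}. The remaining statements follow from \eqref{eq:margin}, Theorem~\ref{thm:convex} and Proposition~\ref{prop:closed}.
\end{proof}

\section{Proofs concerning Section~\ref{sub:kappa}}\label{app:kappa}
Here the grid is time-invariant, so $Y$ is a positive definite irreducible M-matrix and $V^*:=Y^{-1}b>0$. Measuring each load voltage in units of $V_i^*$ replaces $Y$, $b$ and $C$ by $[V^*]Y[V^*]$, $[V^*]b$ and $[V^*]^2C$. It leaves $\cF$ and $\FC$ unchanged, and the new data describe a grid with one source of voltage $1$. We may therefore assume that $b=Y\one$. Define
\[
Z:=Y^{-1}\ge0,\qquad p_j:=\frac1{4Z_{jj}},\qquad G(\tau):=e^{-C^{-1}Y\tau}C^{-1}\ge0,\qquad\cF_+:=\{R\in\cF\mid R\ge0\},
\]
and note that $\int_0^\infty G=Z$.

\begin{lemma}\label{lem:staticbounds}
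For all $j,k$ we have $Z_{kj}\le Z_{jj}$ and $p_je_j\in\cF$. Every $R\in\cF_+$ satisfies $R\le p$ and $ZR\le\frac12\one$.
\end{lemma}
\begin{proof}
The vector $y:=Z_{jj}\one-Ze_j$ has $y_j=0$ and $(Yy)_i=Z_{jj}b_i\ge0$ for $i\ne j$. Principal submatrices of $Y$ have nonnegative inverses, so $y\ge0$. It follows that $x:=\one-Ze_j/(2Z_{jj})$ is positive, and $P_c(x)=p_je_j$.

Now let $R=P_c(x)\ge0$ with $x>0$. Then $\one-x=Z(R/x)$, so $Z_{jj}R_j\le x_j(1-x_j)\le\frac14$. Since $P_c(\one)=0$ and $J(\one)=-Y$, identity \eqref{eq:static} with $v=\one$ gives $R\le\frac12Y(\one-x^2)$. Hence $ZR\le\frac12\one$.
\end{proof}

The next lemma says that a load cannot accumulate many voltage drops from loads with a larger value of $Z_{jj}$.

\begin{lemma}\label{lem:kernel}
Number the loads so that $Z_{11}\le\dots\le Z_{nn}$. For every measurable $R:[0,\infty)\to\cF_+$ and every $k$,
\[
\int_0^\infty G_{kj}R_j\le\frac14\quad\text{for all }j,\qquad\text{and}\qquad\sum_{j\ge k}\int_0^\infty G_{kj}R_j\le n^{3/4}.
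\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:staticbounds}, $\int_0^\infty G_{kj}R_j\le Z_{kj}/(4Z_{jj})\le\frac14$. Let $\theta:=2n^{-1/4}$ and $\Sigma:=\{j\ge k\mid Z_{kj}\ge\theta Z_{jj}\}$. The indices $j\ge k$ outside $\Sigma$ contribute at most $n\theta/4=\frac12n^{3/4}$ to the sum.

Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $S:=C^{-1/2}YC^{-1/2}$. The matrix $G(\tau)=C^{-1/2}e^{-S\tau}C^{-1/2}$ is symmetric and positive definite. By the spectral theorem,
\[
G_{jj}(\tau)=\sum_{l=1}^na_{jl}\lambda_le^{-\lambda_l\tau}\qquad\text{with }a_{jl}\ge0,\quad\sum_la_{jl}=Z_{jj}.
\]
In particular $G_{jj}(\tau)\le Z_{jj}/(e\tau)$. For $j\in\Sigma$ we have $\sqrt{Z_{jj}}\le Z_{jj}/\sqrt{Z_{kk}}\le Z_{kj}/(\theta\sqrt{Z_{kk}})$. Together with $G_{kj}^2\le G_{kk}G_{jj}$ and $ZR\le\frac12\one$, this gives
\[
\sum_{j\in\Sigma}G_{kj}(\tau)R_j(\tau)\le\sqrt{\frac{G_{kk}(\tau)}{e\tau}}\sum_{j\in\Sigma}\frac{Z_{kj}R_j(\tau)}{\theta\sqrt{Z_{kk}}}\le\frac1{2\theta}\sqrt{\frac{G_{kk}(\tau)}{e\tau Z_{kk}}} .
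\]
Since $\int_0^\infty(\lambda e^{-\lambda\tau}/\tau)^{1/2}\dd\tau=\sqrt{2\pi}$ for all $\lambda>0$,
\[
\int_0^\infty\sqrt{G_{kk}(\tau)/\tau}\dd\tau\le\sqrt{2\pi}\sum_l\sqrt{a_{kl}}\le\sqrt{2\pi nZ_{kk}} .
\]
So $\Sigma$ contributes at most $\frac1{2\theta}\sqrt{2\pi n/e}\le\sqrt n/\theta=\frac12n^{3/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
\emph{The bound $\kappa_n\ge1/n$.}
By Lemma~\ref{lem:staticbounds}, a profile with values in $\frac1n\cF_+$ is dominated by the constant $\frac1n\sum_jp_je_j$. This constant is feasible by convexity, and \eqref{eq:down} applies.

\emph{The bound $\kappa_n\ge(2-10n^{-1/6})/n$.}
Put $\delta:=\frac53n^{-1/6}$ and $\kappa:=2(1-3\delta)/n$. We may assume that $\kappa>0$. Number the loads as in Lemma~\ref{lem:kernel}, and define the levels
\[
\ell_k:=\big((1-\delta)^2-(k-1)\kappa/2\big)^{1/2},\qquad k=1,\dots,n .
\]
They decrease with $k$, and
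\[
\ell_n^2\ge\delta,\qquad\ell_j-\ell_{j+1}=\frac{\kappa}{2(\ell_j+\ell_{j+1})}\ge\frac\kappa{4\ell_j},\qquad\frac{\kappa n^{3/4}}{\ell_n}\le\frac{2n^{-1/4}}{\sqrt\delta}<\delta .
\]
The last inequality holds because $(5/3)^3>4$. Let $P$ take values in $\kappa\cF_+$, fix $s$, and let $W$ solve \eqref{eq:ode} with $W(s)=\one>\ell$. Variation of constants gives
\[
\one-W(t)=\int_s^tG(t-\tau)\frac{P(\tau)}{W(\tau)}\dd\tau\ge0 .
\]
Suppose that $W\ge\ell$ on $[s,t]$. Lemma~\ref{lem:kernel} with $R(\tau)=P(t-\tau)/\kappa$ shows that, for every $k$,
\[
1-W_k(t)\le\sum_{j<k}\frac\kappa{4\ell_j}+\frac{\kappa n^{3/4}}{\ell_n}<\ell_1-\ell_k+\delta=1-\ell_k .
\]
So there is no first instant at which some $W_k$ reaches $\ell_k$. Hence $W$ exists on $[s,\infty)$ and satisfies $W>\ell$. Choose $\rho$ in \eqref{eq:ivp} so large that $2\rho\xi\ge\one$. Then $V^s\ge W\ge\ell_n\one$ for all $s$, and $P$ is feasible by Proposition~\ref{prop:high}(c).

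\emph{The bound $\kappa_n\le4/\chi_n^2$.}
Put $\beta:=1/\chi_n^2$ and $v_k:=\chi_{n-k}/\chi_n$ for $0\le k\le n$. Then
\[
v_0=1,\qquad v_{k-1}=v_k+\beta/v_k,\qquad v_k\ge v_n=\sqrt\beta .
\]
Let $\kappa>4\beta$, and write $\kappa/4=\beta+3\delta$. Put $T:=2/\delta$, and choose $\eta\in(0,1)$ with
\[
(2T+1)\eta\le\delta,\qquad(1-\eta)\kappa/4\ge\beta+2\delta .
\]
Consider a path that starts at a source of voltage $V_0=1$, which we label $0$, and passes through the loads $1,\dots,n$. Let the line between $k-1$ and $k$ have conductance $\eta^k$, and let $C_k:=\eta^{2k}$. Then $Z_{kk}=\sum_{j=1}^k\eta^{-j}$, so $\eta^{-k}p_k\ge(1-\eta)/4$. Put $t_0:=0$ and $t_k:=t_{k-1}+T\eta^k$. Let $P:=\kappa p_ke_k$ on $[t_{k-1},t_k)$ for $k=1,\dots,n$, and $P:=0$ elsewhere. By Lemma~\ref{lem:staticbounds}, $P$ takes values in $\kappa\cF_+$.

Suppose that $P$ has an operating trajectory $V$. The high-voltage solution of the zero profile is constant, and hence equals $\one$. As $P\ge0$, Proposition~\ref{prop:high} gives $0<V\le\one$. Equation \eqref{eq:ode} now implies
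\begin{equation}\label{eq:path}
\eta^k\dot V_k\le V_{k-1}-V_k+\eta-\eta^{-k}P_k/V_k\le2 .
\end{equation}
We show by induction that $V_k(t_k)\le v_k$, which holds for $k=0$. Assume it for $k-1$. By \eqref{eq:path} for the index $k-1$, or because $V_0$ is constant, $V_{k-1}\le v_{k-1}+2T\eta$ on $[t_{k-1},t_k]$. On this interval, \eqref{eq:path} and $V_k\le1$ give
\begin{equation}\label{eq:drop}
\eta^k\dot V_k\le v_{k-1}+\delta-V_k-\frac{\beta+2\delta}{V_k}\le\Big(v_k+\frac\beta{v_k}\Big)-\Big(V_k+\frac\beta{V_k}\Big)-\delta .
\end{equation}
The function $v+\beta/v$ increases for $v\ge\sqrt\beta$. Hence $\eta^k\dot V_k\le-\delta$ whenever $V_k\ge v_k$. Since $\delta T=2$ and $V_k\le1$, the voltage $V_k$ is at most $v_k$ at some instant of the interval, and it remains so until $t_k$. This completes the induction.

For $k=n$, the point $v_n=\sqrt\beta$ minimizes $v+\beta/v$. So \eqref{eq:drop} gives $\eta^n\dot V_n\le-\delta$ on all of $[t_{n-1},t_n]$, and $V_n(t_n)\le1-\delta T<0$. This contradiction shows that $\kappa$ is not safe.

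Finally, $\chi_1^2=4$ and $\chi_{k+1}^2\ge\chi_k^2+2$, so $\chi_n^2\ge2n+2$. Also $\chi_2=\frac52$.
\end{proof}

\end{document}
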